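# Sharp Scenario Counts in Optimality Conditions and Duality for Robust Multiobjective Problems with Affinely Uncertain Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many scenarios a Fritz John condition must contain for a robust nonsmooth multiobjective problem in $n$ variables. The constraint is ordered by a proper cone $S\subseteq\mathbb R^m$, $m\ge2$, and is affine in $p$ uncertain parameters from a compact set. If each component of the constraint has its own convex uncertainty set, then $\min\{n,2m-1\}$ scenarios suffice, and for $m\ge3$ they can all be necessary. If the components share $p\ge2$ parameters, the number for a matrix inequality of order $r\ge2$ is $\min\{n,(p-1)r(r+1)/2+r\}$. It suffices for every uncertainty set and is necessary for an open dense family of convex ones. An analogous formula holds for second-order cones. For an arbitrary proper cone and $p\ge m-1$ shared parameters, the worst case is $\min\{n,m(p+1)-\beta(S)\}$, where $\beta(S)$ is the Lyapunov rank. All lower bounds are attained by linear problems satisfying the Slater condition. With fewer scenarios, their Mond–Weir-type and Wolfe-type duals have a duality gap.

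**Keywords** Robust multiobjective optimization · Cone constraints · Robust optimality conditions · Robust duality · Lyapunov rank

**Mathematics Subject Classification** 90C17 · 90C29 · 90C46 · 52A35

## 1 Introduction

A robust constraint has to hold in every scenario of an uncertainty set; see [1,2]. Nevertheless, optimality can often be certified by a single worst-case scenario. The multiplier rule then has the form of the nominal one, and the robust dual is the optimistic counterpart of the nominal dual.

Beck and Ben-Tal [3] and Jeyakumar and Li [4] developed this principle for convex inequality constraints. Lee and Son [5] gave a nonsmooth version for constraints that are concave in the parameters. Chen, Köbis and Yao [6] formulated a nonsmooth multiobjective problem with a constraint $-g(x,v)\in S$, where $S$ is a general cone and each component of $g$ has its own parameter. They took $S=\mathbb R^m_+$, regarding this as no loss of generality, and stated their optimality conditions and both of their duals with one scenario. However, rewriting a cone constraint as scalar inequalities may couple the parameters or destroy concavity in them. This leaves open how far their results extend to the cones in their model.

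Two general upper bounds are known for such questions. The bound $n$ goes back to John [7]. The bound $m(p+1)$ follows from Carathéodory's theorem when the constraint is affine in $p$ parameters. Zhang et al. [8] obtained the latter number for support constraints of sampled convex programs. Mädler and Schmüdgen [9] proved the corresponding bound for matrix moment problems, and Skrzypczyk et al. [10] proved one for compatible quantum measurements. We are not aware of earlier exact worst-case values for semidefinite or second-order cone constraints.

We determine these values. For a large class of cones, the dimension-free scenario count equals the number of parameters of the family of $p$-dimensional affine sections of $S$. For example, a second-order cone constraint with two uncertain parameters needs up to five scenarios, because plane conics have five parameters. A matrix inequality of order three needs up to nine, because plane cubics have nine. For general cones and $p\ge m-1$, the exact saving on Carathéodory's bound is the Lyapunov rank, an invariant introduced by Rudolf et al. [12] and studied by Gowda and Tao [13].

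Our lower bounds use an idea familiar from moment problems: the zeros of a nonnegative function restrict the atoms of a representing measure (see di Dio and Schmüdgen [11]). The matching upper bounds for shared parameters come from Lemma 4.1, which turns the need for $s$ scenarios into an interpolation property of $s$ generic points.

Section 2 fixes the model. Section 3 gives the optimality conditions, the lower bound construction and the results for the model of [6]. Section 4 treats shared parameters, Section 5 treats duality, and Section 6 concludes.

## 2 Preliminaries

A cone is *proper* if it is closed, convex and pointed and has nonempty interior. Let $Q\subseteq\mathbb R^k$ and $S\subseteq\mathbb R^m$, $m\ge2$, be proper cones with dual cones $Q^*$ and $S^*$. Fix $e\in\operatorname{int}Q$ and $u\in\operatorname{int}S$. The sets
$$\Lambda=\{\lambda\in Q^*:\lambda^\top e=1\},\qquad \Delta=\{\mu\in S^*:\mu^\top u=1\}$$
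are compact. Uncertainty sets $V\subseteq\mathbb R^p$ are nonempty and compact, and are compared in the Hausdorff metric. We write $\hat v=(1,v)\in\mathbb R^{p+1}$ and $\mathbb M=\mathbb R^{m\times(p+1)}$.

We consider the robust counterpart
$$\min\ f(x)\qquad\text{s.t.}\qquad -g(x,v)\in S\quad\forall v\in V, \tag{RMOP}$$
where $g(x,v)=G(x)\hat v$, and $f:\mathbb R^n\to\mathbb R^k$ and $G:\mathbb R^n\to\mathcal E$ are locally Lipschitz. The subspace $\mathcal E\subseteq\mathbb M$ is one of the following.

- In the *row-wise model* of [6], $v=(v^1,\dots,v^m)$ is split into blocks. The space $\mathcal E$ consists of those $B$ for which the $i$th component of $B\hat v$ depends only on $v^i$, for every $i$.
- In the *coupled model*, $\mathcal E=\mathbb M$.

Let $F$ be the feasible set of (RMOP).

**Definition 2.1** ([6]) A point $\bar x\in F$ is *weakly robust efficient* if $f(x)-f(\bar x)\notin-\operatorname{int}Q$ for all $x\in F$. It is *properly robust efficient* if it minimizes $\lambda^\top f$ on $F$ for some $\lambda\in\operatorname{int}Q^*$. The Slater condition (GRSCQ) holds if some $x_0$ satisfies $-g(x_0,v)\in\operatorname{int}S$ for all $v\in V$.

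Proper efficiency implies weak efficiency. Below, $\partial$ denotes the Clarke subdifferential.

**Definition 2.2** Condition FJ($s$) holds at $\bar x\in F$ if there are $v_1,\dots,v_s\in V$ and multipliers $\lambda\in Q^*$, $\mu_1,\dots,\mu_s\in S^*$, not all zero, such that
$$0\in\partial(\lambda^\top f)(\bar x)+\sum_{j=1}^s\partial_x(\mu_j^\top g)(\bar x,v_j),\qquad \mu_j^\top g(\bar x,v_j)=0\quad(j=1,\dots,s). \tag{1}$$

For $S=\mathbb R^m_+$, FJ(1) implies condition (6) of [6], and the two coincide for continuously differentiable data.

**Definition 2.3** A *linear instance* is a problem (RMOP) with $f(x)=(c^\top x)e$ and $G$ affine that satisfies (GRSCQ). We say that $V$ *forces $s$ scenarios* if, for every $n\ge1$ and every $Q$, some linear instance has a properly robust efficient solution at which FJ($\min\{n,s\}-1$) fails.

Linear instances satisfy Assumption A and all the convexlikeness and type I and type II generalized convexity hypotheses on $(f,g)$ in [6], with $S$ in place of $\mathbb R^m_+$. For the last two, take $d=x-\bar x$ in their definitions.

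**Definition 2.4** For $\mu\in S^*$ and $v\in V$, let $\delta(\mu,v)$ be the functional $B\mapsto\mu^\top B\hat v$ on $\mathcal E$. Let $\mathcal C(V)$ be the cone of finite sums of these functionals. The *length* of $Z\in\mathcal C(V)$ is the least number of terms in such a sum. The *scenario number* $\sigma(S,V)$ is the largest length.

Carathéodory's theorem gives $\sigma(S,V)\le\dim\mathcal E$. In the coupled model we identify $\delta(\mu,v)$ with the matrix $\mu\hat v^\top$.

**Definition 2.5** ([12,13]) The *Lyapunov rank* $\beta(S)$ is the dimension of the space of matrices $L$ such that $\mu^\top Lz=0$ whenever $z\in S$, $\mu\in S^*$ and $\mu^\top z=0$.

This space is the Lie algebra of the group $\operatorname{Aut}(S)$ of linear automorphisms of $S$ [13]. Hence $\beta(S)=\dim\operatorname{Aut}(S)$. Clearly $\beta(S)<m^2$.

We use the following known facts.

**Lemma 2.1** ([16, Sect. 2.3], [17, Theorem 10.49]) For locally Lipschitz functions, $\partial(t\phi)=t\,\partial\phi$ and $\partial(\phi_1+\phi_2)\subseteq\partial\phi_1+\partial\phi_2$. If $\Psi$ is a finite convex function, $H$ is a locally Lipschitz map and $\bar x$ minimizes $\Psi\circ H$, then $0\in\partial\langle\zeta,H\rangle(\bar x)$ for some $\zeta\in\partial\Psi(H(\bar x))$.

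**Lemma 2.2**

(i) (Bertini's theorem [19]) The restriction of an irreducible complex form to a general linear subspace of dimension at least three is irreducible.

(ii) ([20]) The image of a real polynomial map is semialgebraic, and its dimension is the maximal rank of the differential.

Call $z\in\operatorname{bd}S$ *regular* if exactly one $\mu\in\Delta$ satisfies $\mu^\top z=0$. Denote this normal by $\nu(z)$, and the set of regular points by $R$.

**Lemma 2.3** *The set $R$ is dense in $\operatorname{bd}S$, and $\nu$ is continuous on $R$. The vectors $\nu(z)$, $z\in R$, span $\mathbb R^m$. The matrices $\nu(z)z^\top$, $z\in R$, span a space of dimension $m^2-\beta(S)$.*

*Proof* The concave function $\psi(z)=\min_{\mu\in\Delta}\mu^\top z$ satisfies $\psi(z+tu)=\psi(z)+t$ and has zero set $\operatorname{bd}S$. Its supergradients at $z$ are the minimizing vectors $\mu$. So $R$ consists of the boundary points where $\psi$ is differentiable, and $\nu=\nabla\psi$ there.

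Apply [18, Theorems 25.5 and 25.6] and project along $u$ onto $\operatorname{bd}S$. This gives density and continuity. It also shows that, for $z\in\operatorname{bd}S$, every $\mu\in\Delta$ with $\mu^\top z=0$ is a convex combination of limits of $\nu(z_t)$, where $z_t\in R$ and $z_t\to z$.

Taking $z=0$ proves the first spanning assertion. Taking general $z$ shows that the orthogonal complement of the matrices $\nu(z)z^\top$ is the space in Definition 2.5. □

## 3 Robust Optimality Conditions of (RMOP)

In this section, we relate FJ($s$) to the scenario number and then settle the row-wise model. The first two theorems hold in both models.

**Theorem 3.1** (Fritz John-type necessary conditions) *Every weakly robust efficient solution of (RMOP) satisfies FJ($\min\{n,\sigma(S,V)\}$).*

*Proof* Let $\bar x$ be such a solution. Put $H(x)=(f(x)-f(\bar x),G(x))$ and
$$\Psi(y,B)=\max\Big\{\max_{\lambda\in\Lambda}\lambda^\top y,\ \max_{(\mu,v)\in\Delta\times V}\mu^\top B\hat v\Big\}.$$
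If $\Psi(H(x))<0$, then $x\in F$ and $f(x)-f(\bar x)\in-\operatorname{int}Q$, which is impossible. Thus $\bar x$ minimizes $\Psi\circ H$, with value zero.

The function $\Psi$ is the support function of $(\Lambda\times\{0\})\cup(\{0\}\times\delta(\Delta\times V))$. Let $E_0=[u,0,\dots,0]\in\mathcal E$. Lemma 2.1 gives $\lambda\in Q^*$ and $Z\in\mathcal C(V)$ with
$$\lambda^\top e+Z(E_0)=1,\qquad Z(G(\bar x))=0,\qquad 0\in\partial(\lambda^\top f+Z\circ G)(\bar x).$$
Write $Z=\sum_j\delta(\mu_j,v_j)$ with at most $\sigma(S,V)$ terms and all $\mu_j\ne0$. The numbers $\mu_j^\top g(\bar x,v_j)$ are nonpositive and sum to zero, so they vanish. The sum rule now gives (1).

It remains to reduce the number of terms to $n$. Choose subgradients realizing (1), say $\xi_0+\sum_j\xi_j=0$. If $\lambda\ne0$, express $-\xi_0$ as a nonnegative combination of at most $n$ of the $\xi_j$, and rescale the $\mu_j$.

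If $\lambda=0$, pass to a minimal positively dependent subfamily $(\xi_j)_{j\in J}$. It has rank $|J|-1$. For $|J|\le n$, rescaling finishes the proof. For $|J|=n+1$, the subfamily positively spans $\mathbb R^n$. Then choose any $\lambda\in\Lambda$ and $\xi_0\in\partial(\lambda^\top f)(\bar x)$, and proceed as in the first case. □

**Remark 3.1** No smaller bound than $\sigma(S,V)$ holds for all $n$. Let $Z$ have maximal length, identify $\mathbb R^n$ with $\mathcal E$, and put $f(x)=Z(x)e$ and $G(x)=-x$. Then $E_0$ is a Slater point and $0$ is properly robust efficient. Condition (1) at $0$ reads $(\lambda^\top e)Z=\sum_j\delta(\mu_j,v_j)$. Evaluation at $E_0$ excludes $\lambda=0$, so $s\ge\sigma(S,V)$.

The following configuration gives lower bounds for every $n$.

**Definition 3.1** A *contact system of size $s$* for $V$ consists of $B\in\mathcal E$, with $B\hat v\in S$ for all $v\in V$, and pairs $(y_j,w_j)\in(S^*\setminus\{0\})\times V$, $j=1,\dots,s$, such that:

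(C1) the functionals $\delta(y_j,w_j)$ are linearly independent;

(C2) if $\mu\in S^*\setminus\{0\}$, $v\in V$ and $\mu^\top B\hat v=0$, then $v=w_j$ and $\mu\in\mathbb R_+y_j$ for some $j$.

**Theorem 3.2** (Lower bound) *If $V$ has a contact system of size $s$, then $V$ and all sufficiently close uncertainty sets force $s$ scenarios. In particular, their scenario numbers are at least $s$.*

*Proof* Put $q=\min\{n,s\}$. Unused variables can be added, so we may assume $n=q$. Let $\pi(j)=\min\{j,q\}$. By (C1), there are $C_1,\dots,C_q\in\mathcal E$ such that $y_j^\top C_i\hat w_j$ equals $1$ if $\pi(j)=i$ and $0$ otherwise. Set
$$f(x)=(x_1+\dots+x_q)e,\qquad G(x)=-B-\sum_{i=1}^qx_iC_i. \tag{2}$$
The origin is feasible. Testing the constraint with $(y_j,w_j)$ gives $x_{\pi(j)}\ge0$ on $F$. Hence the origin is properly robust efficient.

Let $C=\sum_iC_i$. On the compact set $\Delta\times V$, the function $\mu^\top B\hat v$ is nonnegative, and by (C2) the function $\mu^\top C\hat v$ is positive at its zeros. So $\mu^\top(B+\varepsilon C)\hat v>0$ on $\Delta\times V$ for all small $\varepsilon>0$. Thus $(\varepsilon,\dots,\varepsilon)$ is a Slater point.

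Suppose that (1) holds at $0$, and discard the zero multipliers $\mu_l$. By (C2), each remaining pair has the form $(\mu_l,v_l)=(\tau_ly_{j(l)},w_{j(l)})$ with $\tau_l>0$. Stationarity becomes
$$\lambda^\top e=\sum_{l:\ \pi(j(l))=i}\tau_l\qquad(i=1,\dots,q).$$
If $\lambda=0$, no pair remains, contrary to nontriviality. Hence $\lambda^\top e>0$, and each of the $q$ sums is nonempty. So FJ($q-1$) fails.

Now let $V_t\to V$, and keep the data (2). Test the constraint for $V_t$ with $y_j$ and with points of $V_t$ tending to $w_j$. Every feasible $x$ then satisfies $x_i\ge-\eta_t(1+\|x\|_1)$ for all $i$, where $0\le\eta_t\to0$. Consequently,
$$\sum_ix_i\ge\|x\|_1-2q\eta_t(1+\|x\|_1).$$
For each small $\varepsilon>0$, the point $(\varepsilon,\dots,\varepsilon)$ is a Slater point for all large $t$. It follows that the minimum of $\sum_i x_i$ is eventually attained, at points $x^{(t)}\to0$.

If FJ($q-1$) held at infinitely many $x^{(t)}$, we could normalize $\lambda^\top e+\sum_l\mu_l^\top u=1$ and pass to a limit. This would give FJ($q-1$) at $0$ for $V$, a contradiction. There are finitely many values of $q$, and $Q$ enters only through $\lambda^\top e$. So one neighborhood of $V$ works for all $n$ and $Q$. The last assertion follows from Theorem 3.1 with $n=s$. □

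By an *orthant* we mean a set $\{z:\epsilon_iz_i\ge0\ \forall i\}$ with signs $\epsilon_i=\pm1$.

**Theorem 3.3** (Row-wise uncertainty) *Consider the row-wise model with $V=\prod_iV_i$, where each $V_i$ is compact and convex.*

(i) *If no $V_i$ is a singleton, then $\sigma(S,V)=1$ if and only if $S$ contains an orthant.*

(ii) *One always has $\sigma(S,V)\le2m-1$.*

(iii) *For every $m\ge3$, there is a proper polyhedral cone $S$ for which $[-1,1]^m$ forces $2m-1$ scenarios.*

*Proof* We identify $Z=\sum_j\delta(\mu_j,v_j)$ with the tuple of vectors $Z_i=\sum_j\mu_{j,i}\hat v_j^i$, $i=1,\dots,m$.

(i) The cone $S$ contains an orthant exactly when $S^*$ lies in that orthant. In this case, for each $i$, the numbers $\mu_{j,i}$ have a common sign. By convexity, $Z_i=(\sum_j\mu_{j,i})\hat v^i$ for some $v^i\in V_i$. Hence $Z$ has length at most one.

Otherwise, there are $i$ and $\mu_1,\mu_2\in S^*$ with $\mu_{1,i}=1$ and $\mu_{2,i}=-1$. Choose scenarios with $v_1^i\ne v_2^i$. Then $Z_i=(0,v_1^i-v_2^i)$ is not a multiple of any $\hat v^i$, so $Z$ has length two.

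(ii) Let $Z=\sum_j\delta(\mu_j,v_j)$ with all $\mu_j\ne0$. Using componentwise positive and negative parts, put $\alpha=\sum_j\mu_j^+$ and $\gamma=\sum_j\mu_j^-$. By convexity, $Z_i=\alpha_i\hat a^i-\gamma_i\hat b^i$ with $a^i,b^i\in V_i$. Consider the linear program
$$\max_{t\ge0}\ \sum_jt_j\mu_{j,1}^-\quad\text{s.t.}\quad\sum_jt_j\mu_j=\alpha-\gamma,\qquad\sum_jt_j\mu_{j,i}^-=\gamma_i\quad(i=2,\dots,m).$$
Its feasible set contains the all-ones vector, and it is compact because $u^\top\mu_j>0$. An optimal vertex $t$ has at most $2m-1$ nonzero entries.

The sums $\sum_jt_j\mu_j^+$ and $\sum_jt_j\mu_j^-$ are obtained from $\alpha$ and $\gamma$ by adding the same $\tau\ge0$ to their first components. Replace $b^1$ by $\tilde b^1\in V_1$ with $(\gamma_1+\tau)\tilde b^1=\gamma_1b^1+\tau a^1$. Then set $w_j^i=a^i$ if $\mu_{j,i}\ge0$, and $w_j^i=b^i$ otherwise. We obtain $Z=\sum_j\delta(t_j\mu_j,w_j)$.

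(iii) Write $\mathbf 1_I$ for the indicator vector of $I$, and $\mathbf 1$ for the all-ones vector. The bipartite graph on two copies of $\{1,\dots,m\}$ with edges $(i,l)$, $i\ne l$, is connected for $m\ge3$. Take a spanning tree. Its $2m-1$ edges give vectors $(3\,\mathbf 1_{\{i\}},\mathbf 1_{\{l\}})\in\mathbb R^{2m}$, which are linearly independent by successive removal of leaves.

To the $j$th edge $(i,l)$ attach the cyclic interval $I=\{i,i+1,\dots,l-1\}$ modulo $m$. Distinct edges give distinct intervals. Define $y_j=y_j^+-y_j^-$ by
$$y_j^+=3\Big((1-\varepsilon)\mathbf 1_{\{i\}}+\varepsilon\frac{\mathbf 1_I}{|I|}\Big),\qquad y_j^-=(1-\varepsilon)\mathbf 1_{\{l\}}+\varepsilon\frac{\mathbf 1_{I^c}}{|I^c|}.$$
For small $\varepsilon>0$, the pairs $(y_j^+,y_j^-)$ remain independent. They therefore span the hyperplane $\{(\alpha,\gamma):\mathbf 1^\top\alpha=3\,\mathbf 1^\top\gamma\}$, which $(\alpha,\gamma)\mapsto\alpha-\gamma$ maps onto $\mathbb R^m$. Also $\mathbf 1^\top y_j=2$. Hence the $y_j$ generate a proper cone, which we take as $S^*$.

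Let $B\hat v=2\,\mathbf 1+v$ and $w_j=-\operatorname{sign}y_j$. The vector $y_j$ has no zero component, and $\|y_j\|_1=4$. Thus
$$y_j^\top B\hat v=4+y_j^\top v\ge0\qquad(v\in[-1,1]^m),$$
with equality only at $w_j$. The $w_j$ are distinct, so (C2) holds. The components $(y_{j,i},-|y_{j,i}|)$ of $\delta(y_j,w_j)$ arise from $(y_j^+,y_j^-)$ by a fixed invertible linear map, so (C1) holds. Apply Theorem 3.2. □

**Remark 3.2** The restriction to $\mathbb R^m_+$ in [6] is therefore essential. By (i) and Remark 3.1, when every row is uncertain, the one-scenario conclusions of [6, Theorems 3.1–3.4] fail for a linear instance over every proper cone that contains no orthant.

## 4 Scenario Numbers of (RMOP) with Shared Parameters

In this section, we work in the coupled model. The first lemma is the source of the upper bounds. It does not require $V$ to be convex.

**Lemma 4.1** (Interpolation) *Let $s=\sigma(S,V)\ge2$. There is a nonempty open set $U\subseteq(\mathbb R^p)^s$ such that every $(v_1,\dots,v_s)\in U$ admits $B\in\mathbb M$ and $c\in\mathbb R^p$ with*
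$$B\hat c\in\operatorname{int}S,\qquad B\hat v_j\in\operatorname{bd}S\quad(j=1,\dots,s). \tag{3}$$

*Proof* Let $Z^0=\sum_{j=1}^s\mu_j^0(\hat v_j^0)^\top$ have length $s$. The points $v_j^0$ are distinct. We claim that the following holds whenever $\mu_j\in S^*$ and $v_j\in\mathbb R^p$ are close enough to $\mu_j^0$ and $v_j^0$:

(∗) every representation $\sum_j\mu_j\hat v_j^\top=\sum_j\mu_j'\hat v_j^\top$ with $\mu_j'\in S^*$ has all $\mu_j'\ne0$.

Otherwise, take a sequence of counterexamples converging to the original data. The $\mu_j'$ are bounded, since $\sum_ju^\top\mu_j'=\sum_ju^\top\mu_j$. A subsequential limit represents $Z^0$ with fewer than $s$ terms, a contradiction.

Let $U$ be a small neighborhood of $(v_j^0)_j$ consisting of tuples of distinct points, and fix a tuple in $U$. Choose $\mu_j\in\operatorname{int}S^*$ near $\mu_j^0$ so that (∗) holds and $Z=\sum_j\mu_j\hat v_j^\top$ has rank at least two. This is possible because some $2\times2$ minor of $Z$ is a nonzero polynomial in the $\mu_j$. Put
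$$\kappa=\sum_ju^\top\mu_j,\qquad\theta_j=u^\top\mu_j/\kappa,\qquad c=\sum_j\theta_jv_j,$$
so that $Z^\top u=\kappa\hat c$. Consider
$$\max\ u^\top y_0\quad\text{s.t.}\quad y_0\hat c^\top+\sum_{j=1}^sy_j\hat v_j^\top=Z,\qquad y_0,\dots,y_s\in S^*. \tag{4}$$
The feasible set is compact, because $\sum_{j=0}^su^\top y_j=\kappa$ on it. It contains a strictly feasible point: take a small $y_0\in\operatorname{int}S^*$ and $y_j=\mu_j-\theta_jy_0$.

Let $(y_0,\dots,y_s)$ be optimal. Lagrange duality [18, Theorem 28.2] gives a multiplier $B\in\mathbb M$ with
$$B\hat c-u\in S,\qquad B\hat v_j\in S,\qquad y_j^\top B\hat v_j=0\quad(j=1,\dots,s).$$
To obtain (3), it remains to show that $y_j\ne0$ for all $j\ge1$.

These vectors do not all vanish, since $Z$ has rank at least two. Multiplying the constraint in (4) by $u^\top$ gives
$$\sum_{j=1}^s(u^\top y_j)\hat v_j=(\kappa-u^\top y_0)\hat c.$$
Hence $\hat c=\sum_j\tau_j\hat v_j$, where $\tau_j=u^\top y_j/\sum_{i=1}^su^\top y_i$. Substitution in (4) yields
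$$Z=\sum_{j=1}^s(y_j+\tau_jy_0)\hat v_j^\top.$$
If $y_j=0$, then $\tau_j=0$ and the $j$th term vanishes. This contradicts (∗). □

**Lemma 4.2** *Suppose that the points $B\hat w_1,\dots,B\hat w_s$ are regular, that their normals $y_j$ are distinct, and that the matrices $y_j\hat w_j^\top$ are linearly independent. Let $V_0$ be compact and convex, possibly empty, with $B\hat v\in\operatorname{int}S$ on $V_0$. Then these data form a contact system for $\operatorname{conv}(V_0\cup\{w_1,\dots,w_s\})$.*

*Proof* Only (C2) needs checking. Let $\mu\in\Delta$ and $\mu^\top B\hat v=0$. Write $v$ as a convex combination of the $w_j$ and points of $V_0$. No point of $V_0$ has positive weight. If $w_j$ has positive weight, then $\mu=y_j$ by regularity. This holds for only one $j$, so $v=w_j$. □

We first treat cones with the following property.

**Assumption H** There is a real form $h$ on $\mathbb R^m$ of degree $d\ge2$, irreducible over $\mathbb C$, with $h>0$ on $\operatorname{int}S$ and $h=0$ on $\operatorname{bd}S$.

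Let $\Phi(B)=h\circ B$, a form in $p+1$ variables, and put
$$N_p(h)=\dim\Phi(\mathbb M)-1=\max_B\operatorname{rank}D\Phi(B)-1.$$
This is the number of parameters of the hypersurfaces $\{v:h(B\hat v)=0\}$.

**Theorem 4.1** (Cones with irreducible boundary) *Let Assumption H hold, let $p\ge2$, and put $N=N_p(h)$.*

(i) *The nonempty compact convex subsets of $\mathbb R^p$ contain an open dense family whose members force $N$ scenarios.*

(ii) *Every uncertainty set $V\subseteq\mathbb R^p$ satisfies $\sigma(S,V)\le N$.*

*Proof* (i) *Step 1: a general section.* Choose $B$ such that $D\Phi(B)$ has rank $N+1$, the form $P=h\circ B$ is irreducible over $\mathbb C$, and the map $v\mapsto B\hat v$ meets both $\operatorname{int}S$ and the complement of $S$. The last requirement defines a nonempty open set. The first two hold generically. Indeed, irreducibility holds for every surjective $B$ if $p+1\ge m$, and follows from Lemma 2.2(i) otherwise.

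Put $K=\{v:B\hat v\in S\}$. Its interior and boundary are nonempty and are the preimages of those of $S$. Every nonempty relatively open subset of $\operatorname{bd}K$ has dimension $p-1$. The common zeros of two coprime polynomials on $\mathbb R^p$ have dimension at most $p-2$. Therefore:

(∗∗) a form that vanishes at $\hat v$ for all $v$ in a nonempty relatively open subset of $\operatorname{bd}K$ is divisible by $P$.

Applying this to the partial derivatives of $P$ shows that the relatively open set
$$\Omega=\{v\in\operatorname{bd}K:\nabla_vP(\hat v)\ne0\}$$
is nonempty.

Let $v\in\Omega$ and $z=B\hat v$. Then $\nabla h(z)\ne0$, so $z$ has a neighborhood in which $\{h>0\}$ is connected. This set meets $\operatorname{int}S$ and avoids $\operatorname{bd}S$. Hence $\operatorname{int}S$ and $\{h>0\}$ coincide near $z$. In particular, $z$ is regular, and $\nu(z)$ is a positive multiple of $\nabla h(z)$.

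*Step 2: contact points.* Let $\Omega'\subseteq\Omega$ be nonempty and relatively open, and set
$$\mathcal T=\operatorname{span}\{\nabla h(B\hat v)\hat v^\top:v\in\Omega'\}.$$
The form $D\Phi(B)C$ has degree $d$ and takes the value $\nabla h(B\hat v)^\top C\hat v$ at $\hat v$. By (∗∗),
$$C\perp\mathcal T\iff D\Phi(B)C\in\mathbb RP.$$
Euler's identity gives $D\Phi(B)B=dP$. So $\mathcal T$ has dimension $N$ and does not depend on $\Omega'$. In particular, $N\ge1$.

We choose $w_1,\dots,w_N\in\Omega'$ successively, writing $y_i=\nu(B\hat w_i)$. Suppose that $w_1,\dots,w_{j-1}$ have been chosen. The linear forms $y_i^\top B$, $i<j$, are nonzero, because the range of $B$ meets $\operatorname{int}S$. By (∗∗) and $d\ge2$, their zero sets are closed and nowhere dense in $\Omega'$.

The matrices associated with the remaining points still span $\mathcal T$. We can therefore choose $w_j$ among these points with $y_j\hat w_j^\top$ independent of its predecessors. Since $y_i^\top B\hat w_j\ne0=y_j^\top B\hat w_j$ for $i<j$, the normals are distinct.

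*Step 3: density.* Fix a nonempty compact convex set $V_0$, a number $\varepsilon>0$ and a point $v_*\in\Omega$. The open sets $t(\operatorname{int}K-v_*)$ increase with $t>0$. By Step 1, their union contains the half-space
$$O=\{\omega:\nabla_vP(\hat v_*)^\top\omega>0\}.$$
Choose $b$ within distance $\varepsilon/2$ of $V_0$ with $V_0\subseteq b+O$. By compactness, for large $t$ the affine map $A(v)=v_*+(v-b)/t$ sends $V_0$ into $\operatorname{int}K$.

Perform Step 2 within distance $\varepsilon/(2t)$ of $v_*$. Lemma 4.2 gives a contact system of size $N$ for $\operatorname{conv}(A(V_0)\cup\{w_1,\dots,w_N\})$. Composing with $A$ gives one for
$$\operatorname{conv}\big(V_0\cup\{A^{-1}(w_1),\dots,A^{-1}(w_N)\}\big).$$
This set is within distance $\varepsilon$ of $V_0$. By Theorem 3.2, it has a neighborhood whose members force $N$ scenarios.

(ii) We may assume $s=\sigma(S,V)\ge2$. The set $\Phi(\mathbb M)$ is invariant under positive scaling, so its members of unit norm form a semialgebraic set $\mathcal H$ of dimension $N$. Hence
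$$\{(P,v_1,\dots,v_s):P\in\mathcal H,\ P(\hat v_j)=0\ \forall j\}$$
has dimension at most $N+s(p-1)$.

For $B$ as in (3), the form $h\circ B$ is positive at $\hat c$ and vanishes at each $\hat v_j$. So the projection of the displayed set contains the open set $U$ of Lemma 4.1. Thus $sp\le N+s(p-1)$, that is, $s\le N$. □

**Corollary 4.1** *The conclusions of Theorem 4.1 hold with the following values.*

| Cone $S$ | Parameters | $N$ |
|---|---|---|
| Real positive semidefinite, order $r\ge2$ | $p\ge2$ | $(p-1)\,r(r+1)/2+r$ |
| Second-order cone in $\mathbb R^m$, $m\ge3$ | $p\ge2$ | $\rho(p+1)-\rho(\rho-1)/2-1$, where $\rho=\min\{m,p+1\}$ |
| Hermitian positive semidefinite, order $r\ge2$ | $p\ge3$ | $(p-1)r^2+1$ |

*Proof* Assumption H holds with $h=\det$ in the matrix cases, and with $h(z)=z_1^2-z_2^2-\dots-z_m^2$ for the second-order cone. It remains to compute $N_p(h)$.

*Real matrices.* For $p=2$ the dimension count is classical [14]. We include a direct computation for all $p\ge2$. Here $m=r(r+1)/2$, and $B$ is a symmetric pencil $\sum_{i=0}^p\xi_iB_i$.

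The kernel of $D\Phi(B)$ contains $(LB_i+B_iL^\top)_i$ for every traceless $L$. The map $L\mapsto(LB_i+B_iL^\top)_i$ is injective if $B_0=I$ and $B_1$ is diagonal with distinct entries. Hence it is injective for generic $B$, and
$$N+1\le(p+1)m-(r^2-1)=(p-1)m+r+1.$$

For the converse, let $T$ be the tridiagonal Toeplitz matrix with diagonal $\xi_0$, superdiagonal $\xi_1$ and subdiagonal $\xi_2$. Reversing its columns gives a symmetric pencil $B$. Let $D_a$ be the determinant of the Toeplitz matrix of order $a$, with $D_0=1$. Up to signs, the entries of $\operatorname{adj}B$ are
$$\xi_1^lD_aD_b\quad\text{and}\quad\xi_2^lD_aD_b,\qquad a,b,l\ge0,\quad a+b+l=r-1.$$

Let $W_t$ be the span of the monomials $\xi_0^{t-2i}(\xi_1\xi_2)^i$. We have $D_t\in\xi_0^t+\xi_1\xi_2W_{t-2}$ for $t\ge2$, and Laplace expansion gives
$$D_aD_b-D_{a+b}=\xi_1\xi_2D_{a-1}D_{b-1}\qquad(a,b\ge1).$$
By induction, the products $D_aD_b$ with $a+b=t$ span $W_t$. Thus the entries of $\operatorname{adj}B$ span all forms of degree $r-1$ in $\xi_0,\xi_1,\xi_2$.

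Since $D\Phi(B)C=\sum_{i=0}^p\xi_i\operatorname{tr}((\operatorname{adj}B)C_i)$, the rank of $D\Phi(B)$ is
$$\binom{r+2}{2}+(p-2)\binom{r+1}{2}=(p-1)m+r+1.$$

*Second-order cones.* If $B$ has rank $\rho$, the range of $D\Phi(B)$ consists of the quadratic forms vanishing on $\ker B$. Its dimension is $\rho(p+1)-\rho(\rho-1)/2$, which is largest for $\rho=\min\{m,p+1\}$.

*Hermitian matrices.* Complexification preserves the maximal rank of $D\Phi$ and turns Hermitian matrices into arbitrary complex matrices. Reichstein and Vistoli [15, Theorem 1.3] proved that, for $p\ge3$ and $r\ge2$, the locus of determinantal hypersurfaces of degree $r$ in $\mathbb P^p$ has dimension $(p-1)r^2+1$. □

The next example exhibits the smallest case.

**Example 4.1** Let $V$ be the regular pentagon with vertices $w_j=(\cos\theta_j,\sin\theta_j)$, where $\theta_j=2\pi j/5$. Consider
$$\min\ x_1\quad\text{s.t.}\quad\left\|v-\begin{pmatrix}x_4&x_5\\x_5&-x_4\end{pmatrix}v\right\|_2\le1+x_1+(x_2,x_3)\,v\quad\forall v\in V.$$
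The point $(1,0,0,0,0)$ is a Slater point. Testing the constraint at $w_j$ with the multiplier $(1,-w_j)$ gives $a_j^\top x\ge0$, where
$$a_j=(1,\cos\theta_j,\sin\theta_j,\cos2\theta_j,\sin2\theta_j).$$
The $a_j$ are linearly independent, and their mean is $(1,0,0,0,0)$. Hence $0$ is optimal.

Up to scaling, these five pairs are the only ones with nonzero multiplier that satisfy complementarity at $0$. So (1) needs all five scenarios. By Corollary 4.1, no second-order cone constraint with two affine parameters ever needs six.

We now drop Assumption H. A *facet* of $S$ is a face of dimension $m-1$.

**Theorem 4.2** (Arbitrary proper cones) *Let $p\ge m-1$, and put $N=m(p+1)-\beta(S)$.*

(i) *Some finite subset of $\mathbb R^p$ forces $N$ scenarios. If $S$ has no facets, some convex polytope does so.*

(ii) *Every uncertainty set $V\subseteq\mathbb R^p$ satisfies $\sigma(S,V)\le N$.*

*Proof* (i) After a linear change of coordinates, the first coordinate is positive on $S\setminus\{0\}$. Take $B=[I_m,0]$, and write $\hat v=(z,\zeta)$ with $z=B\hat v$ and $\zeta\in\mathbb R^{p+1-m}$. Let $z$ range over the regular points with first coordinate one, and let $\zeta$ be arbitrary. By Lemma 2.3, the matrices $\nu(z)\hat v^\top$ span a space of dimension
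$$m^2-\beta(S)+m(p+1-m)=N.$$
Choose $N$ independent ones, with $\hat w_j=(z_j,\zeta_j)$. They form a contact system for $\{w_1,\dots,w_N\}$.

Suppose that $S$ has no facets. Projection along $u$ is a homeomorphism from $\operatorname{bd}S$ onto $\mathbb R^m/\mathbb Ru$. Each face $S\cap\mu^\perp$, $\mu\in\Delta$, has dimension at most $m-2$ and is therefore nowhere dense in $\operatorname{bd}S$.

By Lemma 2.3, we can successively move each $z_j$ slightly, among the regular points with first coordinate one, off the faces $S\cap\nu(z_i)^\perp$, $i<j$. Independence is preserved by continuity, and the normals become distinct. Lemma 4.2 gives a contact system for the convex hull of the $w_j$. Theorem 3.2 applies in both cases.

(ii) Suppose that $s=\sigma(S,V)>N$. Since $N\ge1$, Lemma 4.1 applies. We show that its open set $U$ has measure zero, which is a contradiction.

Let $\mathcal M_\rho$ be the set of matrices $B$ of rank $\rho$ such that $B\hat c\in\operatorname{int}S$ for some $c$. It is a manifold of dimension
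$$m(p+1)-(m-\rho)(p+1-\rho),$$
on which $\operatorname{Aut}(S)$ acts by left multiplication.

The stabilizer of $B\in\mathcal M_\rho$ fixes the interior point $z=B\hat c$. Hence it preserves the symmetric convex body $(S-z)\cap(z-S)$. It is therefore compact and preserves an inner product. As it fixes the range of $B$ pointwise, it embeds in the orthogonal group $O(m-\rho)$. Its dimension is at most $(m-\rho)^2\le(m-\rho)(p+1-\rho)$. Consequently, every orbit has codimension at most $N$ in $\mathcal M_\rho$.

Through each $B\in\mathcal M_\rho$, choose a submanifold $\Sigma\subseteq\mathcal M_\rho$ whose tangent space complements that of the orbit. Then $\dim\Sigma\le N$. Shrink $\Sigma$ so that one point $c$ satisfies $B'\hat c\in\operatorname{int}S$ for all $B'\in\Sigma$.

The action $\operatorname{Aut}(S)\times\Sigma\to\mathcal M_\rho$ is a submersion at $(I,B)$, so its image contains a neighborhood of $B$. Thus countably many such submanifolds meet all orbits, for all $\rho$. Condition (3) is invariant under the action. Therefore $U$ is covered by countably many sets
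$$U_\Sigma=\{(v_1,\dots,v_s):\ \exists B\in\Sigma\ \text{with}\ B\hat v_j\in\operatorname{bd}S\ \forall j\}.$$

For $B\in\Sigma$ and a unit vector $\omega\in\mathbb R^p$, put
$$\gamma(B,\omega)=\max_{\mu\in\Delta}\frac{-\mu^\top B(0,\omega)}{\mu^\top B\hat c}.$$
This function is locally Lipschitz. For $\tau>0$, the point $v=c+\tau\omega$ satisfies $B\hat v\in\operatorname{bd}S$ exactly when $\tau\gamma(B,\omega)=1$. So $U_\Sigma$ is the image of the locally Lipschitz map
$$(B,\omega_1,\dots,\omega_s)\mapsto\big(c+\omega_j/\gamma(B,\omega_j)\big)_{j=1}^s,$$
defined where all denominators are positive. Its domain is a manifold of dimension at most $N+s(p-1)<sp$. Hence every $U_\Sigma$ has measure zero, and so does $U$. □

**Remark 4.1** Products of the cones in Corollary 4.1 have no facets, so the bound of Theorem 4.2 is attained for them on a convex set. The upper bounds in this section allow nonconvex $V$. They therefore also apply to $g(x,v)=G(x)(1,\phi(v))$ for any continuous map $\phi$ into $\mathbb R^p$, by passing to the uncertainty set $\phi(V)$.

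**Remark 4.2** For semidefinite cones, the length is the least number of atoms of a positive matrix measure with prescribed moments. Consider Hermitian matrices of order $r\ge2$ and a $(p+1)$-dimensional space of continuous real functions on a compact space that contains the constants. For $p\ge3$, Corollary 4.1 replaces the bound $(p+1)r^2$ from [9, Theorem 5.1] by the optimal bound $(p-1)r^2+1$. The theorem in [9] also covers measurable data and provides masses of rank one, which ours does not.

## 5 Mond–Weir-Type and Wolfe-Type Robust Dualities

In this section, we show that the same counts govern strong duality. The Wolfe-type dual with $s$ scenarios is
$$\begin{aligned}\max\quad&f(y)+\Big(\sum_{j=1}^s\mu_j^\top g(y,v_j)\Big)e\\ \text{s.t.}\quad&0\in\partial(\lambda^\top f)(y)+\sum_{j=1}^s\partial_x(\mu_j^\top g)(y,v_j),\\&\lambda\in\Lambda,\quad\mu_j\in S^*,\quad v_j\in V.\end{aligned}\tag{WRD$_s$}$$
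The Mond–Weir-type dual (MWRD$_s$) has the additional constraint $\sum_j\mu_j^\top g(y,v_j)=0$, so its objective is $f(y)$. For $s=1$, $S=\mathbb R^m_+$ and continuously differentiable data, these are the duals of [6], up to normalization.

A feasible tuple is a *weak robust solution* of either dual if no feasible objective value exceeds its own by an element of $\operatorname{int}Q$.

**Theorem 5.1** (Strong duality) *Let $f$ be $Q$-convex, let $g(\cdot,v)$ be $S$-convex for all $v\in V$, and let (GRSCQ) hold. If $s\ge\min\{n,\sigma(S,V)\}$ and $\bar x$ is weakly robust efficient, then both duals have a weak robust solution with value $f(\bar x)$.*

*Proof* Theorem 3.1 gives (1). If $\lambda=0$, then $\bar x$ minimizes the convex function $\sum_j\mu_j^\top g(\cdot,v_j)$, with value zero. This function is negative at a Slater point, a contradiction. After scaling, we obtain a tuple that is feasible for both duals and has value $f(\bar x)$.

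For any dual feasible tuple, $y$ minimizes its convex Lagrangian. Hence its objective value $z$ and its multiplier $\lambda$ satisfy
$$\lambda^\top z\le\lambda^\top f(\bar x)+\sum_j\mu_j^\top g(\bar x,v_j)\le\lambda^\top f(\bar x).$$
Thus $z-f(\bar x)\notin\operatorname{int}Q$. □

**Theorem 5.2** (Duality gap) *Suppose that $V$ forces $N$ scenarios and $1\le s<\min\{n,N\}$. Then there are a linear instance in $n$ variables, a properly robust efficient solution $\bar x$ and $\eta>0$ such that every feasible objective value of (WRD$_s$) or (MWRD$_s$) lies in $f(\bar x)-\eta e-Q$.*

*Proof* Take the instance and solution from Definition 2.3, so that FJ($s$) fails at $\bar x$. For a dual feasible tuple, the affine function
$$L(x)=c^\top x+\sum_j\mu_j^\top g(x,v_j)$$
has zero gradient. It is a constant $\vartheta$, the dual objective value is $\vartheta e$, and $\vartheta=L(\bar x)\le c^\top\bar x$.

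Suppose that $\vartheta\to c^\top\bar x$ along a sequence of feasible tuples. At a Slater point $x_0$,
$$\sum_j\mu_j^\top(-g(x_0,v_j))=c^\top x_0-\vartheta.$$
The set $-g(x_0,V)$ is a compact subset of $\operatorname{int}S$, so the $\mu_j$ are bounded. A subsequential limit of the multipliers and scenarios satisfies the stationarity condition and $\sum_j\mu_j^\top g(\bar x,v_j)=0$. It therefore satisfies FJ($s$) at $\bar x$, a contradiction. Hence $\vartheta\le c^\top\bar x-\eta$ for some fixed $\eta>0$. □

## 6 Conclusions

The one-scenario optimality conditions and duals of [6] do not extend to general constraint cones, even for linear data under the Slater condition. For affine uncertainty, we determined the sharp replacement in three settings: row-wise convex uncertainty with $m\ge3$, in the worst case over cones; cones satisfying Assumption H with $p\ge2$; and arbitrary proper cones with $p\ge m-1$. Under Assumption H, the worst case occurs on an open dense family of convex uncertainty sets.

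We have not determined the scenario numbers of particular sets such as exact Euclidean balls. The coupled case $p<m-1$ without Assumption H, and the worst case over convex sets for general cones with facets, are also left open.
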